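# The Probe Complexity of Cluster Recovery in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning (CFL) must decide which clients should share a model. The recent method `PCR-CFL` does this with *probes*: the server broadcasts one model, and each client takes $E$ minibatch gradient steps from it. Its recovery theorem requires every probe to nearly solve every client's problem. We remove this requirement and determine how many probes are needed. Our method recovers the exact partition from any initialization, for every probe length and batch size, whenever the cluster separation $\Delta$ exceeds four times the cluster radius $\epsilon$. This separation is necessary. The optimal number of probes has three regimes: logarithmic, linear in the number of clusters, and linear in the number of clients. We locate both transitions up to absolute constants, and for $\Delta\le 8\epsilon$ we determine the number of probes in each regime up to logarithmic factors. The lower bounds hold in high dimension, for any randomized server and any linear-span local solver.

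## 1 Introduction

Federated learning trains models on data that stay with the clients. When the clients pursue several different tasks, CFL groups them and trains one model per group (Ghosh et al., 2020). The groups are unknown, and an early grouping error can reinforce itself during training.

Anonymous (2026) proposed `PCR-CFL` to correct such errors by comparing the clients' responses to common probe models. Let $\kappa$ be the condition number, $R$ the diameter of the domain, $N$ the number of clients, and $\gamma=\Delta-4\epsilon$. Their main theorem requires $E\gtrsim\kappa^2\log(R/\gamma)$. For failure probability $\delta$, it prescribes at least order $R^4(\Delta\gamma)^{-2}\log(N/\delta)$ probes. Probes this long amount to training every client separately. Indeed, their check of the theory uses $E=200$, while their default in practice is $E=5$.

This leaves a natural question: *how short can a probe be, and how many probes are then needed?* Two quantities govern the answer. For gradient variance $\sigma^2$, strong convexity $\mu$ and batch size $B$, define

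$$
\Lambda(a)=\frac{\sqrt\kappa\,\log(2+R/a)}{E}+\frac{\sigma^2}{\mu^2a^2BE},\qquad
V=\frac{\sqrt{\kappa\epsilon/\Delta}}{E}+\frac{\sigma^2}{\mu^2\Delta^2BE}. \tag{1}
$$

Measured in probes, $\Lambda(a)$ is the work needed to *locate* one client's minimizer to accuracy $a$. The quantity $V$ is the work needed to *verify* that a client belongs with one that has already been located. With $K$ clusters and $4\epsilon<\Delta\le8\epsilon$, we prove the following.

| Regime | Condition | Optimal number of probes |
|---|---|---|
| Long probes | $\Lambda(\gamma)\lesssim1$ | $\tilde\Theta(1)$ |
| Medium probes | $V\lesssim1\lesssim\Lambda(\gamma)$ | $\tilde\Theta(K\Lambda(\gamma))$ |
| Short probes | $V\gtrsim1$ | $\tilde\Theta(K\Lambda(\gamma)+NV)$ |

The earlier theorem covers only part of the first row. There we reduce the required length from $\kappa^2\log(R/\gamma)$ to $\sqrt\kappa\log(R/\gamma)$ and remove the factor $R^4/(\Delta\gamma)^2$. The second row shows that much less local work already avoids a cost linear in $N$. Its threshold $V\asymp1$ does not involve $R$, and the required work stays bounded as $\gamma\to0$.

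## 2 Related Works

Existing guarantees for general strongly convex losses from an arbitrary initialization rely on each client solving its own problem. The first stage of `SR-FCA` (Vardhan et al., 2024) needs order $\kappa\log(R/\gamma)$ local steps, and the one-shot methods of Armacki et al. (2022) cluster local empirical minimizers. Our long-probe upper bound is this approach with an optimal solver. The main contributions are the guarantee for shorter probes and the lower bounds.

Methods with little local work use other assumptions. `IFCA` (Ghosh et al., 2020) needs a warm start. `CFL-GP` (Kim et al., 2024) and Werner et al. (2023) assume gaps between gradients, and the main method of the latter queries all $N$ client models in each round. Su et al. (2022) prove global convergence for mixed linear regression by first learning a few *anchor* clients, an idea that we adopt. Sinha & Chatterjee (2026) give a recovery condition for a two-group linear model. We know of no earlier lower bound on the number of broadcast models needed for recovery.

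Our tools have the following sources.

- The local solver is that of Lan (2012), restarted as in Ghadimi & Lan (2013). Passing momentum through the server adapts the two-output catalyst scheme of Lan & Li (2023). The proximal local objective is that of Li et al. (2020).
- Confidence boosting, Chebyshev lower bounds and max-type chains go back to Nemirovski & Yudin (1983). We smooth the chain as in Nesterov (2005) and hide its directions as in Woodworth & Srebro (2016). Rarely revealed gradients appear in Arjevani et al. (2023).
- Lemma A.4 is an uncertainty relation for random bases, in the spirit of Fawzi et al. (2013). The multiplier in Lemma A.5 is a discrete version of a classical cosine product (Luxemburg & Korevaar, 1971).

## 3 Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be closed and convex with diameter $R$, and let $\Pi$ be the projection onto it. Client $i\in[N]$ has risk $f_i$ with minimizer $w_i^\star$ over $\mathcal W$. Write $\kappa=L/\mu$. Our assumptions are those of Anonymous (2026).

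**Assumption 3.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathcal W$.

**Assumption 3.2 (Strong Convexity).** Each $f_i$ is $\mu$-strongly convex on $\mathcal W$.

**Assumption 3.3 (Stochastic Gradients).** Each sample is drawn independently and gives an unbiased gradient with variance at most $\sigma^2$.

**Definition 3.4 (Probe Method).** In a probe, the server broadcasts one model $\phi\in\mathcal W$. Each client then makes up to $E$ sequential queries, each returning a minibatch gradient and loss on $B$ samples. The query points lie in $\mathcal W$. They are formed from $\phi$ and the client's earlier gradients in this probe, by linear combinations and projections. The coefficients may depend on the client, on all earlier probes, and on the client's answers so far. The server may see all answers and may use any randomized rule.

This definition includes the probes of `PCR-CFL`, as well as momentum and proximal variants. A round that sends $j$ different models counts as $j$ probes. Some restriction on the clients is unavoidable, since one real vector can encode many models. The span restriction is the standard one (Arjevani & Shamir, 2015).

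## 4 Our Work

We first show that the long probes of `PCR-CFL` are not an artifact of its analysis.

**Example of Failure with Short Probes.** Take four noiseless quadratic clients with Hessian $H=\mathrm{diag}(L,\mu)$ on a box containing their minimizers. One cluster has minimizers $(\pm\epsilon,0)$ and the other has $(\pm\epsilon,\Delta)$, where $4\epsilon<\Delta<\kappa\epsilon$. After $E$ gradient steps of size $\alpha$ from any common model, two responses differ by $(I-(I-\alpha H)^E)(w_i^\star-w_j^\star)$. If $\alpha LE\le1$, responses within a cluster are at least $\alpha LE\epsilon$ apart. Some responses from different clusters are at most $\alpha\mu E\Delta<\alpha LE\epsilon$ apart. Hence no threshold gives the correct affinity matrix, however many probes are used.

### 4.1 A Strategy for Recovery with Short Probes

Our method locates only a few anchor clients accurately and screens all other clients against them.

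**Locating a client.** Put $\theta_t=2/(t+1)$ and fix $\beta>0$. On receiving $\phi$, the client sets $y_0=z_0=\phi$. For $t=1,\dots,n$, with $n\le E$, it computes

$$
x_t=(1-\theta_t)y_{t-1}+\theta_tz_{t-1},\quad z_t=\Pi\Big(z_{t-1}-\frac{t}{2\beta}g_t\Big),\quad y_t=(1-\theta_t)y_{t-1}+\theta_tz_t, \tag{2}
$$

where $g_t$ is a minibatch gradient at $x_t$. A *stage* starts from $Y_0=Z_0\in\mathcal W$ and has $J$ iterations. In iteration $j$, the server broadcasts $\Pi X_j$, receives $(y_n,z_n)$, and updates

$$
X_j=(1-\theta_j)Y_{j-1}+\theta_jZ_{j-1},\qquad Y_j=y_n,\qquad Z_j=Z_{j-1}+(z_n-X_j)/\theta_j. \tag{3}
$$

The stage has length $nJ$ and outputs $Y_J$. A stage with $J=1$ is entirely local, so several such stages can share one probe.

**Screening.** Put $S=\Delta/(4\epsilon)>1$. Given a model $\phi$, we need scores $m_i$ and estimates $\hat m_i$ such that

$$
\|w_i^\star-\phi\|/S\le m_i\le\|w_i^\star-\phi\|,\qquad |\hat m_i-m_i|\le(m_i+\epsilon)/100. \tag{4}
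$$

We use the first of the following that applies, where $c$ is a small absolute constant.

- If $\Delta\ge16\kappa\epsilon$, the *gradient score* is $m_i=\frac12\|\phi-\Pi(\phi-\nabla f_i(\phi)/L)\|$.
- If $V\le c$, the *proximal score* is $m_i=\|p_i-\phi\|$, where $p_i$ minimizes $f_i+\frac{(S-1)\mu}{2}\|\cdot-\phi\|^2$ over $\mathcal W$.
- Otherwise, the *individual score* is $m_i=\|w_i^\star-\phi\|/S$.

All clients can estimate either of the first two scores from the same broadcasts. Put $\eta=\min\{\epsilon,\gamma\}$.

> **Algorithm 1: Anchor, Screen and Merge**
>
> **Input:** $\mu,L,\sigma,R,\epsilon,\Delta,\delta,E,B$ and any initial model.
>
> 1. If $\Lambda(\gamma)\le c$, locate all clients simultaneously to accuracy $\gamma/5$. Join clients whose estimates are less than $\Delta/2$ apart, and stop.
> 2. While some client is unassigned:
>    - Choose an unassigned client $a$ as an anchor, and find $\phi_a$ within $\eta/100$ of $w_a^\star$.
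>    - Estimate the scores at $\phi_a$. Form a group from $a$ and all unassigned $i$ with $\hat m_i\le1.9\epsilon$.
> 3. Merge the groups of $a$ and $a'$ whenever $\|\phi_a-\phi_{a'}\|<\Delta/2$.

The cutoff $1.9\epsilon$ is deliberately smaller than the cluster diameter. A cluster may therefore be split, but only into two groups, because a ball of radius $\epsilon$ contains no three points more than $\sqrt3\,\epsilon$ apart from each other. Only the anchors ever need accuracy of order $\gamma$.

### 4.2 Theoretical Analysis

**Definition 4.1 (Separable Cluster Structure).** A partition $\mathcal C^\star$ into $K^\star$ clusters, each with at least two clients, is $(\epsilon,\Delta)$-separable if its clusters have centers at least $\Delta$ apart and each $w_i^\star$ is within $\epsilon$ of its center.

The condition $\Delta>4\epsilon$ cannot be weakened. If $\Delta\le4\epsilon$, the minimizers $0,0,2\epsilon,2\epsilon$ form both one valid cluster and two valid clusters, the latter with centers $-\epsilon$ and $3\epsilon$.

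Write $\iota=\log(2N/\delta)$. Throughout, $O$ and $\Omega$ hide only absolute constants.

**Theorem 4.2 (Recovery with Arbitrary Probes).** *Suppose Assumptions 3.1–3.3 hold and $\mathcal C^\star$ is $(\epsilon,\Delta)$-separable with $\Delta>4\epsilon>0$. For all $E,B\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 returns $\mathcal C^\star$ after $r$ probes, where:*

*(a) $r=O(\iota)$ if $\Lambda(\gamma)\le c$;*

*(b) $r=O\big(\iota K^\star(1+\Lambda(\eta))\big)$ if $V\le c$ or $\Delta\ge16\kappa\epsilon$;*

*(c) $r=O\big(\iota K^\star(1+\Lambda(\eta))+\iota N(1+\Lambda(\Delta))\big)$ in all cases.*

*If $\sigma=0$, the factor $\iota$ can be dropped.*

The proof is in Appendix A.2. The algorithm does not know $K^\star$. One may always enlarge $\epsilon$ subject to $4\epsilon<\Delta$, which covers $\epsilon=0$.

For comparison, Theorem 4.2 of Anonymous (2026) assumes $\alpha\le\mu/L^2$ and $4r_{\rm p}<\gamma$, where $r_{\rm p}^2=e^{-\mu\alpha E}R^2+\alpha\sigma^2/(B\mu)$. These assumptions force

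$$
E>2\kappa^2\log(4R/\gamma),\qquad BE\ge32\sigma^2\log(4R/\gamma)/(\mu\gamma)^2,
$$

so $\Lambda(\gamma)\le1$ whenever $K^\star\ge2$. That theorem then prescribes at least $2R^4\iota/(\Delta(\gamma-4r_{\rm p}))^2$ probes. Remark A.6 covers its hypotheses in the remaining window $c<\Lambda(\gamma)\le1$.

The next theorem shows that the conditions in (a) and (b) are necessary. Let $r^\star$ be the least $r$ such that some probe method, on every instance with $K^\star\le K$, returns $\mathcal C^\star$ within $r$ probes with probability at least $1-\delta$.

**Theorem 4.3 (Lower Bounds).** *There is an absolute constant $C$ such that the following holds. Let $\Delta>4\epsilon$, $\kappa\ge C$, $R\ge C\Delta$, $2\le K\le N/2$ and $\delta\le1/4$. Let $\mathcal W$ be a ball whose dimension is sufficiently large in terms of the other parameters.*

*(a) If $\Lambda(\gamma)\ge C$, then*
$$r^\star=\Omega\left(\frac{K}{\log(2E)}\Big(1+\frac{\sqrt\kappa}{E}+\frac{\sigma^2}{\mu^2\gamma^2BE}\Big)\right).$$

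*(b) If $V\ge C$ and $\Delta\le\kappa\epsilon/1500$, then $r^\star=\Omega(NV/\log(2E))$.*

The proof is in Appendix A.3. Lower bounds for optimizing a single function do not suffice, because the server could help many clients at once by broadcasting a sum of their iterates. We construct losses for which every possible broadcast helps only $O(\log(2E))$ groups of clients.

**Corollary 4.4 (Probe Complexity).** *In the setting of Theorem 4.3, suppose also that $\Delta\le8\epsilon$. Up to factors of $\iota$, $\log(2E)$ and $\log(2+R/\gamma)$,*

$$
r^\star\asymp\begin{cases}1,&\Lambda(\gamma)\le c,\\ K\Lambda(\gamma),&\Lambda(\gamma)\ge C\text{ and }V\le c,\\ K\Lambda(\gamma)+NV,&V\ge C.\end{cases}
$$

The proof is in Appendix A.4.

## 5 Conclusion

Exact cluster recovery does not require probes that solve the local problems. It is possible for every probe length down to the identifiability threshold, and its cost passes through three regimes whose boundaries we determine up to constants. For large $\Delta/\epsilon$ the boundaries remain sharp, but our probe counts within the regimes need not match. The algorithm uses the problem parameters, and the lower bounds do not apply to clients that keep private iterates between probes.

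## A Technical Results

### A.1 Intermediate Results

**Lemma A.1 (One stage).** *Let $F$ be $\mu_F$-strongly convex and $L_F$-smooth on $\mathcal W$, with minimizer $x^\star$. Suppose its minibatch gradients are unbiased with variance at most $\sigma^2/B$. A stage of length $k=nJ\ge12\sqrt{L_F/\mu_F}$ with $\beta=\mu_Fk^2/64$ satisfies*

$$\mathbb E\|Y_J-x^\star\|^2\le\tfrac14\|Y_0-x^\star\|^2+\frac{64\sigma^2}{B\mu_F^2k}.$$

*Proof.* Note that $\beta\ge2L_F$. Put $a_t=t/(2\beta)$ and $\bar a_t=\sum_{l\le t}a_l=t(t+1)/(4\beta)$. Then $\theta_t=a_t/\bar a_t$ and $\bar a_t\theta_t^2\le1/\beta$. Since $y_t-x_t=\theta_t(z_t-z_{t-1})$, smoothness and convexity give, for any $u\in\mathcal W$,

$$\bar a_tF(y_t)\le\bar a_{t-1}F(y_{t-1})+a_tF(u)+a_t\langle\nabla F(x_t),z_t-u\rangle+\tfrac14\|z_t-z_{t-1}\|^2.$$

Put $\xi_t=g_t-\nabla F(x_t)$. The projection inequality and Young's inequality give

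$$a_t\langle g_t,z_t-u\rangle\le\tfrac12\|z_{t-1}-u\|^2-\tfrac12\|z_t-u\|^2-\tfrac12\|z_t-z_{t-1}\|^2,$$
$$-a_t\langle\xi_t,z_t-u\rangle\le-a_t\langle\xi_t,z_{t-1}-u\rangle+a_t^2\|\xi_t\|^2+\tfrac14\|z_t-z_{t-1}\|^2.$$

Sum over $t$, take expectations, and use $\sum_ta_t^2\le a_n\bar a_n$. For $u$ fixed before the probe,

$$\mathbb EF(y_n)-F(u)\le\frac{2\beta}{n(n+1)}\big(\|\phi-u\|^2-\mathbb E\|z_n-u\|^2\big)+\frac{n\sigma^2}{2\beta B}.$$

In iteration $j$, take $u=(1-\theta_j)Y_{j-1}+\theta_jx^\star\in\mathcal W$. Then $\|\Pi X_j-u\|\le\theta_j\|Z_{j-1}-x^\star\|$ and $z_n-u=\theta_j(Z_j-x^\star)$. With $e_j=\mathbb EF(Y_j)-F(x^\star)$ and $D_j=\mathbb E\|Z_j-x^\star\|^2$, we obtain

$$e_j\le(1-\theta_j)e_{j-1}+\frac{2\beta\theta_j^2}{n(n+1)}(D_{j-1}-D_j)+\frac{n\sigma^2}{2\beta B}.$$

Divide by $\theta_j^2$ and telescope, using $\theta_1=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. This gives $e_J\le8\beta D_0/k^2+k\sigma^2/(2\beta B)$. Strong convexity completes the proof. ∎

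**Lemma A.2 (Locating a client).** *For any $a>0$, $O(\iota(1+\Lambda(a)))$ probes locate a given client within distance $a$, with failure probability at most $\delta/(3N^2)$. If $\Lambda(a)$ is below a suitable absolute constant, $O(\iota)$ probes do this for all clients simultaneously.*

*Proof.* Put $b=a/9$ and $H=\lceil\log_2(2+2R/b)\rceil$. Run $H$ consecutive stages, where stage $h$ has length at least

$$k_h=\left\lceil12\sqrt\kappa+256\cdot2^{h-H}\sigma^2/(B\mu^2b^2)\right\rceil.$$

By Lemma A.1, the final mean squared error is at most $4^{-H}R^2+\frac{b^2}4\sum_h2^{h-H}\le b^2$. Moreover, $\sum_hk_h=O(E\Lambda(a))$.

The stages with $k_h\le E/2$ come first. Run them with $J=1$, packing them greedily into probes. Run each later stage with $n=E$ and $J=\lceil k_h/E\rceil$. This uses at most $1+2\sum_hk_h/E$ probes. If $\sum_hk_h\le E/2$, it uses a single probe from the initial model, which all clients can share.

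By Markov's inequality, the output is within $a/3$ of the minimizer with probability at least $8/9$. Repeat independently $O(\iota)$ times. By Hoeffding's inequality, a strict majority of the outputs are this accurate, with the required probability. Select an output that is within $2a/3$ of a strict majority. Such an output exists, and it is within $a$ of the minimizer because two majorities intersect. ∎

**Lemma A.3 (Screening).** *Each score can be estimated so that (4) holds, with failure probability at most $\delta/(3N^2)$ per client. The gradient and proximal scores cost $O(\iota(1+\Lambda(\eta)))$ probes per anchor. The individual score costs $O(\iota N(1+\Lambda(\Delta)))$ probes in total.*

*Proof.* Drop the client index. For the first two scores, it suffices to achieve root mean squared error $(m+\epsilon)/300$ and take the median of $O(\iota)$ repetitions.

*Gradient score.* Let $\phi^+=\Pi(\phi-\nabla f(\phi)/L)$. Smoothness, the projection inequality and strong convexity give

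$$0\le f(\phi^+)-f(w^\star)\le\tfrac{L-\mu}2\|\phi-w^\star\|^2-\tfrac L2\|\phi^+-w^\star\|^2.$$

Hence $\|\phi^+-w^\star\|\le(1-\frac1{2\kappa})\|\phi-w^\star\|$, and so $\|\phi-w^\star\|/(4\kappa)\le m\le\|\phi-w^\star\|$. This suffices because $S\ge4\kappa$. Averaging the gradients at $\phi$ over $k$ probes estimates $m$ with root mean squared error at most $\sigma/(2L\sqrt{kBE})$. Thus $k=O(1+\Lambda(\eta))$ is enough.

*Proximal score.* Comparing the proximal objective at $p$ and at $w^\star$ gives $\|p-\phi\|\le\|w^\star-\phi\|$. The optimality conditions at these two points give

$$\mu\|p-w^\star\|^2\le\langle\nabla f(p)-\nabla f(w^\star),p-w^\star\rangle\le(S-1)\mu\langle p-\phi,w^\star-p\rangle.$$

Therefore $\|p-w^\star\|\le(S-1)m$, and $\|w^\star-\phi\|\le Sm$.

The proximal objective has $\mu_F=S\mu=\mu\Delta/(4\epsilon)$. Since $S<4\kappa$ in this case, $L_F/\mu_F\le1+\kappa/S\le5\kappa/S$. By Lemma A.1, nine local stages from $\phi$, each of length $O(EV)$, estimate $p$ with root mean squared error at most $(m+\epsilon)/512$. They fit in one probe when $V\le c$.

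*Individual score.* Locate every client once to accuracy $\Delta/400=S\epsilon/100$. ∎

The last two lemmas serve the lower bounds. Fix integers $M\ge1$ and $n\ge0$, and put

$$T=2E+2,\qquad\lambda_k=\sin^2\frac{\pi k}{2T},\qquad\omega_k=\frac1{\max\{1,k\}}\quad(0\le k\le T),\qquad\bar\omega=\sum_{k=0}^T\omega_k.$$

For each $i\in[M]$, draw an independent, uniformly random orthonormal basis of $\mathbb R^d$. Split it into blocks $k=0,\dots,T$ of sizes at least $d\omega_k/(2\bar\omega)$. We use the following notation.

- $P_{i,k}$ is the projector onto block $k$, and $A_i=\sum_k\lambda_kP_{i,k}$.
- $u_{i,k}$ is the first vector of block $k$.
- $v_{i,1},\dots,v_{i,n}$ are the next $n$ vectors of block $0$.
- $\Xi_i$ is the projector onto the span of the $u_{i,k}$ and $v_{i,j}$.

We say that $\phi$ *exposes* block $k$ of index $i$ if

$$\|\Xi_iP_{i,k}\phi\|>\tfrac14\|(I-\Xi_i)P_{i,k}\phi\|.$$

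It *serves* $i$ if the weights $\omega_k$ of the exposed blocks sum to more than $1/2$. From now on, $o(1)$ refers to $d\to\infty$ with everything else fixed.

**Lemma A.4 (A broadcast serves few indices).** *With probability $1-o(1)$, every $\phi\in\mathbb R^d$ serves fewer than $s=\lceil1600\bar\omega\rceil=O(\log(2E))$ indices.*

*Proof.* Fix a set $\mathcal I$ of $s$ indices. For each $i\in\mathcal I$, fix a set of blocks of total weight above $1/2$, and let $P_i$ be the sum of their projectors. The $P_i$ are independent, uniformly random projectors of rank at least $d/(4\bar\omega)$. Realize $P_i$ as the projector onto the row space of a standard Gaussian matrix $G_i$. Then $P_i\succeq G_i^\top G_i/\|G_i\|^2$.

For an $m\times d$ standard Gaussian matrix, each of the bounds $s_{\max}\le\sqrt m+\sqrt d+t$ and, when $m\ge d$, $s_{\min}\ge\sqrt m-\sqrt d-t$ fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $t=\sqrt d$. With probability $1-o(1)$, every $\|G_i\|\le3\sqrt d$, and the stacked matrix, which has at least $400d$ rows, has $s_{\min}\ge18\sqrt d$. Hence $\sum_{i\in\mathcal I}P_i\succeq36I$.

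The number of choices of indices and blocks does not depend on $d$, so this holds for all choices simultaneously. Also $\sum_{i\in[M]}\Xi_i\preceq2I$ with probability $1-o(1)$, because the Gram matrix of the $M(T+1+n)$ distinguished vectors tends to the identity in probability.

Suppose $\phi$ serves every index in $\mathcal I$, and let $P_i$ collect the exposed blocks. Then

$$36\|\phi\|^2\le\sum_{i\in\mathcal I}\|P_i\phi\|^2\le17\sum_{i\in\mathcal I}\|\Xi_i\phi\|^2\le34\|\phi\|^2.$$

So $\phi=0$, which exposes no block. This is a contradiction. ∎

**Lemma A.5 (Limits on an unserved index).** *Suppose $\phi$ does not serve $i$, and drop the index $i$. Let $b=\sum_kb_ku_k$ and*

$$x=q(A)b+p(A)\phi+v, \tag{5}$$

*where $p,q$ are polynomials, $\deg q\le E$, and $v\in\mathrm{span}\{v_j\}$.*

*(a) If all $b_k=1$, then $\langle b,x\rangle\le\sqrt{x^\top\Gamma x}$, where $\Gamma=\frac18I+50T^2A$.*

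*(b) For each $\nu>0$, there are coefficients $b_k$, depending only on $\nu$ and $T$, such that $\|b\|=1$ and $\|x\|\ge\frac45e^{-2T\sqrt\nu}|q(-\nu)|$.*

*Proof.* We have $\langle u_k,x\rangle=q(\lambda_k)b_k+p(\lambda_k)\langle u_k,\phi\rangle$ and $(I-\Xi)P_kx=p(\lambda_k)(I-\Xi)P_k\phi$. Thus every unexposed block satisfies

$$|\langle u_k,x\rangle-q(\lambda_k)b_k|\le\tfrac14\|P_kx\|. \tag{6}$$

Block $0$ is unexposed because $\omega_0=1$.

We remove the exposed blocks with a multiplier. Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For exposed $k$, put $j_k=\lfloor T/k\rfloor$ and $c_k=\mathsf T_{j_k}(1-2\lambda_k)=\cos(\pi j_kk/T)$. Then $c_k\le0$, since $j_kk/T\in(1/2,1]$. Define

$$\psi(\lambda)=\prod_{k\text{ exposed}}\frac{\mathsf T_{j_k}(1-2\lambda)-c_k}{1-c_k}.$$

This polynomial has degree at most $T/2$ and vanishes at every exposed $\lambda_k$. It satisfies $|\psi|\le1$ on $[0,1]$, $\psi(0)=1$, and $\psi\ge1$ on $(-\infty,0]$. Hence $\tilde q=q\psi$ has degree less than $T$, and by (6),

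$$|\tilde q(\lambda_k)b_k|\le\tfrac54\|P_kx\|\quad\text{for every }k. \tag{7}$$

(a) Since $\deg\tilde q<T$, discrete orthogonality of cosines gives

$$\tilde q(\lambda_0)+2\sum_{k=1}^{T-1}(-1)^k\tilde q(\lambda_k)+(-1)^T\tilde q(\lambda_T)=0.$$

By (7), $|q(0)|\le\frac52\sum_{k\ge1}\|P_kx\|$. Since $\lambda_k\ge k^2/T^2$, Cauchy–Schwarz gives, for every vector $x$,

$$\sum_{k\ge1}\|P_kx\|\le1.3\,T\sqrt{x^\top Ax}. \tag{8}$$

Applying (6) at $k=0$, we conclude that

$$\langle b,x\rangle\le\tfrac14\|x\|+\tfrac72\sum_{k\ge1}\|P_kx\|\le\tfrac14\|x\|+5T\sqrt{x^\top Ax}\le\sqrt{x^\top\Gamma x}.$$

(b) Let $\mathcal L_k$ be the Lagrange basis for $\lambda_0,\dots,\lambda_T$. The sign of $\mathcal L_k(-\nu)$ is $(-1)^k=\mathsf T_T(1-2\lambda_k)$. Therefore

$$Z:=\sum_k|\mathcal L_k(-\nu)|=\mathsf T_T(1+2\nu)\le e^{2T\sqrt\nu}.$$

Choose $b_k=\sqrt{|\mathcal L_k(-\nu)|/Z}$. Interpolation, (7) and Cauchy–Schwarz give

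$$|q(-\nu)|\le|\tilde q(-\nu)|\le Z\sum_kb_k^2|\tilde q(\lambda_k)|\le\tfrac54Z\|x\|.\qquad∎$$

### A.2 Proof of Theorem 4.2

The algorithm makes at most $N^2+2N\le3N^2$ estimates, each with conditional failure probability at most $\delta/(3N^2)$. Assume that all succeed.

Minimizers in the same cluster are at most $2\epsilon=\Delta/2-\gamma/2$ apart. Minimizers in different clusters are at least $\Delta/2+\gamma/2$ apart. Thresholding at $\Delta/2$ is therefore correct for any two clients located with error below $\gamma/4$. Together with Lemma A.2, this proves (a).

Now consider an anchor $a$. If client $i$ is in another cluster, then $\|w_i^\star-\phi_a\|\ge\Delta/2-\epsilon/100$. By (4), $m_i\ge1.99\epsilon$ and $\hat m_i\ge1.96\epsilon$. So every group lies within one cluster, and Step 3 returns exactly $\mathcal C^\star$.

If $\|w_i^\star-w_a^\star\|\le1.8\epsilon$, then $m_i\le1.81\epsilon$ and $\hat m_i<1.9\epsilon$. The minimizers of distinct anchors are thus more than $1.8\epsilon$ apart. Any three points within $\epsilon$ of a center $z$ satisfy

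$$\sum_{j<l}\|x_j-x_l\|^2\le3\sum_j\|x_j-z\|^2\le9\epsilon^2<3(1.8\epsilon)^2.$$

Hence there are at most $2K^\star$ anchors, and Lemmas A.2 and A.3 give (b) and (c). If $\sigma=0$, all error bounds are deterministic and no repetition is needed. ∎

**Remark A.6.** Under the hypotheses of Anonymous (2026), their Lemma D.1 shows that a response has mean squared error at most $r_{\rm p}^2$ about $w_i^\star$. Repeat their probe at one fixed model. Average blocks of $O(\gamma^2/(\gamma-4r_{\rm p})^2)$ responses, and apply the majority rule of Lemma A.2 to $O(\iota)$ blocks. This estimates each mean response within $(\gamma-4r_{\rm p})/5$, and hence each minimizer with error below $\gamma/4$. The number of probes improves on theirs by a factor of order $R^4/(\Delta\gamma)^2$.

### A.3 Proof of Theorem 4.3

Center $\mathcal W$ at the origin. Projection is then a rescaling, so each query lies in the span of $\phi$ and the client's earlier gradients in the probe. Fix a method that succeeds within $r$ probes.

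Steps 1–3 each construct $M$ pairs of losses $(f_i^0,f_i^1)$, with minimizers $w_i^0,w_i^1$. Group $i$ contains two *test clients*. In the *null instance*, their loss is $f_i^0$. In *alternative $i$*, the test clients of group $i$ have loss $f_i^1$, and nothing else changes. Step 4 completes these to valid instances in which every alternative has a different partition from the null.

Under any coupling, the runs on the null and on alternative $i$ must differ with probability at least $1/2$. Consequently:

> $(*)$ It is impossible that, with probability $1-o(1)$, the two runs differ for at most $M/4$ indices $i$.

Gradients are exact in Steps 1 and 2. We drop the index $i$ when describing one pair.

**Step 1: Unserved clients cannot approach their minimizers.** Suppose $E\le\frac1{32}\sqrt\kappa\log(R/\gamma)$. Put $\nu=2/(\kappa-3)\le4/\kappa$, take $b$ from Lemma A.5(b), and set

$$w^0=\tfrac R8b,\qquad f^0(x)=\tfrac{L-3\mu}2(x-w^0)^\top(A+\nu I)(x-w^0).$$

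The Hessian has spectrum in $[2\mu,L-\mu]$, with eigenvalue $2\mu$ on $u_0$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. The Hessian of $\zeta(y)=\langle u_0,y\rangle\chi(\|y\|^2)$ has norm at most an absolute constant $C_1\ge2$. With $\varrho=2C_1\gamma$, define

$$f^1(x)=f^0(x)-2\mu\gamma\varrho\,\zeta\big((x-w^0)/\varrho\big).$$

The perturbation has Hessian norm at most $\mu$, so $f^1$ satisfies Assumptions 3.1 and 3.2. Its gradient vanishes at $w^1=w^0+\gamma u_0$. The two losses agree outside the ball of radius $\varrho$ around $w^0$.

By induction, each query in the null run has the form $p(A)\phi+q_1(A)w^0$, with $\deg q_1\le E$ and $q_1(-\nu)=0$. So $x-w^0$ has the form (5) with $|q(-\nu)|=R/8$. For an unserved group, Lemma A.5(b) and $T\le4E$ give

$$\|x-w^0\|\ge\tfrac R{10}e^{-16E/\sqrt\kappa}\ge\tfrac1{10}\sqrt{R\gamma}>\varrho,$$

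where the last inequality uses $R\ge C\gamma$. The two runs can therefore differ only for groups that are served at some probe. By Lemma A.4 there are at most $rs$ such groups, with probability $1-o(1)$. By $(*)$,

$$r>M/(4s). \tag{9}$$

**Step 2: A group must be served many times.** Fix $0<\rho\le D$ and put $\beta=40\mu D$. Let $n=\lfloor c_1\sqrt{\kappa\rho/D}\rfloor$ for a small absolute constant $c_1$, and suppose $n\ge T$. With $b=\sum_ku_k$ and $v_{n+1}=0$, define

$$\ell_0(x)=\sqrt{\rho^2+x^\top\Gamma x}-\langle b,x\rangle,\qquad\ell_j(x)=-\sqrt n\langle v_j,x\rangle-\rho(1+j/n)\quad(1\le j\le n+1).$$

Put $\tau_0=\rho$ and $\tau_j=\rho/(2n)$ for $j\ge1$. Define

$$h^0(x)=\max_\vartheta\sum_{j=0}^{n+1}\Big(\vartheta_j\ell_j(x)-\frac{\tau_j}2\vartheta_j^2\Big),$$

where $\vartheta$ ranges over probability vectors. Define $h^1$ in the same way without the constant piece $\ell_{n+1}$. Set $f^a=\frac\mu2\|x\|^2+\beta h^a$ for $a=0,1$.

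Each $h^a$ is convex, with gradient $\sum_j\vartheta_j\nabla\ell_j$ at the unique maximizer $\vartheta$. The optimality conditions give

$$\vartheta_j=0\quad\text{whenever }\ell_j<\ell_l-\tau_l\text{ for some available piece }l. \tag{10}$$

*Smoothness.* The function $\ell_0$ is $O(T)$-Lipschitz and $O(T^2/\rho)$-smooth. The $v_j$ are orthonormal, so $\sum_j\langle\nabla\ell_j,y\rangle^2/\tau_j\le G\|y\|^2$ for all $y$, with $G=O(n^2/\rho)$. Adding the optimality conditions at two points $x,x'$ and applying Cauchy–Schwarz gives

$$\sum_j\tau_j(\vartheta_j-\vartheta_j')^2\le\sum_j\frac{(\ell_j(x)-\ell_j(x'))^2}{\tau_j}\le G\|x-x'\|^2.$$

Another application of Cauchy–Schwarz gives $\|\sum_j(\vartheta_j-\vartheta'_j)\nabla\ell_j(x)\|\le G\|x-x'\|$. Hence $h^a$ is $O(n^2/\rho)$-smooth, and $f^a$ is $L$-smooth if $c_1$ is small enough.

*Minimizers.* Let $\bar u=u_0+\frac1{2\sqrt n}\sum_{j\le n}v_j$, so that $A\bar u=0$ and $\|\bar u\|^2=5/4$. For $t\ge0$ and $0\le j\le n$, we have $\ell_j(t\bar u)\le\rho-t/2$. At $t=10\rho$, (10) puts all weight on the constant piece, so this point minimizes $h^0$. Therefore $\|w^0\|\le\|10\rho\bar u\|\le12\rho$.

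The bound $h^1(t\bar u)\le\rho-t/2$ and convexity imply $\langle\nabla h^1,\bar u\rangle\le-1/2$ everywhere. Since $w^1=-40D\nabla h^1(w^1)$, this gives $\|w^1\|\ge16D$. By (8), $\ell_0(x)\ge-\|x\|$, so $h^1(x)\ge-\|x\|-\rho/2$. The inequality $f^1(w^1)\le f^1(0)$ then gives $\frac12\|w^1\|^2\le40D(\|w^1\|+1.5D)$. In summary,

$$\|w^0\|\le12\rho,\qquad16D\le\|w^1\|\le82D. \tag{11}$$

*Progress.* Condition on all $A_i$, all $u_{i,k}$, and the method's randomness. Process each probe in $E$ synchronous steps, and consider an idealized run with counters $J_i$ that start at $0$. A query $x$ to $f_i^0$ is answered using only pieces $0,\dots,J_i$ if $\ell_0(x)>0$, and only pieces $0,\dots,J_i+1$ otherwise. After a step in which the second case occurs for group $i$, increase $J_i$ by one, up to a maximum of $n$.

Queries in this run depend only on the revealed vectors $v_{i,j}$ with $j\le J_i$. Given these, each unrevealed vector is uniform on a sphere whose dimension tends to infinity. The queries are bounded, and their number does not depend on $d$. So with probability $1-o(1)$, every query satisfies

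$$\sqrt n\,|\langle v_{i,j},x\rangle|<\rho/(4n)\quad\text{for all }j>J_i.$$

On this event, $\ell_j<\ell_{J_i+1}-\rho/(2n)$ for all $j>J_i+1$. If $\ell_0(x)>0$, then also $\ell_j<-\rho<\ell_0-\tau_0$ for all $j>J_i$. By (10), the idealized run equals the null run. It also equals the run on alternative $i$, unless $J_i$ reaches $n$.

By induction, every query to $f_i^0$ has the form (5). If group $i$ is unserved, Lemma A.5(a) gives $\ell_0(x)>0$, and its counter does not move. By Lemma A.4, a probe therefore increases $\sum_iJ_i$ by at most $sE$. At most $rsE/n$ counters reach $n$, and $(*)$ gives

$$r>Mn/(4sE). \tag{12}$$

**Step 3: Noisy gradients.** Again let $0<\rho\le D$ and $\beta=40\mu D$. Suppose $\kappa\rho/D\ge121$ and $\sigma^2\ge200\beta^2BE$. Give the groups orthonormal vectors $u_1,\dots,u_M$, and define

$$Q(x)=\sqrt{\rho^2+\|x\|^2/8}-\langle u,x\rangle,\qquad f^1=\tfrac\mu2\|x\|^2+\beta Q,\qquad f^0=\tfrac\mu2\|x\|^2+\beta\varphi(Q).$$

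Here $\varphi(0)=0$, and $\varphi'(t)$ is $1+t/\rho$ clipped to $[0,1]$. Thus $f^0=f^1$ wherever $Q\ge0$.

We have $\|\nabla Q\|\le3/2$ and $\langle\nabla Q,u\rangle\le-1/2$. Both $Q$ and $\varphi(Q)$ are convex and $3/\rho$-smooth, so Assumptions 3.1 and 3.2 hold. The point $4\rho u$ minimizes $\varphi(Q)$. By symmetry and the preceding bounds,

$$w^0=t_0u,\quad|t_0|\le4\rho,\qquad w^1=t_1u,\quad20D\le t_1\le60D. \tag{13}$$

The null sample loss is $f^0(x)+\langle\xi,x\rangle$, with $\xi\sim\mathcal N(0,\frac{\sigma^2}{2d}I)$. The alternative sample loss adds $\frac Zp(f^1-f^0)(x)$, where $Z$ is an independent Bernoulli variable with mean $p=4.5\beta^2/\sigma^2\le1/2$. Since $\|\nabla f^1-\nabla f^0\|\le1.5\beta$, Assumption 3.3 holds.

In this step, say that $\phi$ serves $i$ if $|\langle u_i,\phi\rangle|>\|\phi\|/10$. A probe serves at most $100$ groups.

Consider an unserved test client in the null run. Let $\bar\xi_e$ be its minibatch noises, and put $\varsigma=\sigma/\sqrt{2B}$ and $\hat\phi=\phi/\|\phi\|$, omitting $\hat\phi$ if $\phi=0$. As long as its earlier queries in the probe have $Q>0$, its next query has the form

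$$x=a_0\hat\phi+\sum_{e=1}^Ea_e(\bar\xi_e-\beta u)/\varsigma.$$

With probability $1-o(1)$, for all probes and clients, the Gram matrix of $\hat\phi$ and the $\bar\xi_e/\varsigma$ is $I+o(1)$, and $\langle u,\bar\xi_e\rangle=o(1)$. Since $\beta\sqrt E/\varsigma\le1/10$, every coefficient vector $a$ satisfies

$$\|x\|\ge(0.9-o(1))\|a\|,\qquad|\langle u,x\rangle|\le(0.2+o(1))\|a\|.$$

Hence $\langle u,x\rangle\le\|x\|/\sqrt8$ and $Q(x)>0$. By induction, all queries of unserved test clients have $Q>0$.

Let $n_i$ count the samples that the test clients of group $i$ draw at points with $Q\le0$ in the null run. We have shown that $\sum_in_i\le200rBE$ with probability $1-o(1)$. So some fixed $i$ has $n_i\le800rBE/M$ with probability at least $3/4-o(1)$.

Given the null run, the run on alternative $i$ coincides with it with probability at least $(1-p)^{n_i}$. The null run is correct with probability at least $3/4$. Therefore $\delta\ge0.4(1-p)^{800rBE/M}$, which gives

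$$r=\Omega\left(M\,\frac{\sigma^2\log(1/\delta)}{\mu^2D^2BE}\right). \tag{14}$$

**Step 4: Completing the instances.**

*Part (a).* Take $M=\lfloor K/2\rfloor$. Use Step 1, or Step 2 with $\rho=D=\Delta$, or Step 3 with $\rho=D=\gamma$. Add two *reference clients* to each group, and let any remaining clients copy the reference clients of group $1$.

In Steps 1 and 3, $w^1-w^0=\gamma'u$ for a unit vector $u$ and some $\gamma'\ge\gamma$. Give the reference clients the loss $\frac\mu2\|x-w^0+2\epsilon u\|^2$. Under the null, the group is one cluster with center $w^0-\epsilon u$. Under the alternative, it is two clusters, with centers $w^0-3\epsilon u$ and $w^1+\epsilon u$ at distance at least $\Delta$.

In Step 2, give the reference clients the loss $f_i^0$. Their queries are included in the synchronous steps of that argument. By (11), the group is one cluster under the null and two under the alternative.

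To separate different groups, append coordinates $y\in\mathbb R^M$ and add $\frac\mu2\|y-\Delta e_i\|^2$ to every loss in group $i$, where $e_i$ is the $i$-th coordinate vector. The $x$-components of the queries still obey the span restriction, so Steps 1–3 are unaffected. Each instance has at most $M+1\le K$ clusters. All minimizers lie in $\mathcal W$ because $R\ge C\Delta$.

If $\Lambda(\gamma)\ge C$, one of its two terms is at least $C/2$. Then (9) or (14) gives $r=\Omega(K/s)$. Each of $\sqrt\kappa/E$ and $\sigma^2/(\mu^2\gamma^2BE)$ is either bounded by an absolute constant or large enough for (12) or (14), respectively, to apply. Since $s=O(\log(2E))$, this proves (a).

*Part (b).* Take $M=\lfloor N/2\rfloor$, $\rho=\epsilon/12$ and $D=\Delta$, with no reference clients. If $N$ is odd, give the last client the loss $\frac\mu2\|x\|^2$. By (11) and (13), the null instance is one cluster centered at $0$. Alternative $i$ has a second cluster centered at $w_i^1$, where $\|w_i^1\|\ge\Delta$. Also $\kappa\rho/D\ge125$.

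One of the two terms of $V$ is at least $V/2\ge C/2$. If it is the first, apply (12). If it is the second, apply (14). Either way, $r=\Omega(NV/s)$. ∎

### A.4 Proof of Corollary 4.4

When $\Delta\le8\epsilon$, we have $\eta\ge\gamma/4$. Hence $\Lambda(\eta)=O(\Lambda(\gamma))$ and $\Lambda(\Delta)=O(V\log(2+R/\gamma))$, and the upper bounds follow from Theorem 4.2.

For the lower bounds, note that $\Lambda(\gamma)\ge V$, and that $\Delta\le\kappa\epsilon/1500$ once $C\ge12000$. The expression in parentheses in Theorem 4.3(a) is at least $\Lambda(\gamma)/\log(2+R/\gamma)$. Part (a) of that theorem gives the second case, and parts (a) and (b) together give the third. In the first case, at least one probe is needed. ∎
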